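# Affine Independence and a Provably Efficient Algorithm for Discovering Gaussian Topics with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study topic models whose words are points of $\mathbb R^d$ and whose $K$ topics are Gaussians with different, unknown covariances. From documents of only two words, we estimate the word distribution in time polynomial in both $d$ and $K$, with no assumption of separation or genericity. If the topics are separable, we recover each of them. The prior on the mixing weights is unknown and need only satisfy the affine-independence condition of Ding, Ishwar and Saligrama. In particular, general Gaussian mixtures, which are believed to be intractable from independent samples, can be learned efficiently from pairs of samples that share a component. We also prove a statistical query lower bound showing that the weaker simplicial condition does not suffice. The algorithm applies to all topics whose sequential conditional distributions are linear in known features.

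## I. Introduction

A topic model explains a corpus through a few probability distributions that all documents share. The classical theory treats a finite vocabulary. In many applications, however, a word is a high-dimensional object such as an embedding vector, and a topic is a Gaussian with its own mean and covariance [4].

Let $\nu_1,\dots,\nu_K$ be probability measures on a space of words. Each document draws weights $\theta$ from an unknown prior on the simplex. It then draws $N$ independent words from $\sum_k\theta_k\nu_k$. We take $N=2$ and write
$$a=\mathbb E\theta,\qquad R=\mathbb E\,\theta\theta^\top,\qquad P=\sum_k a_k\nu_k .$$
We wish to estimate $P$ and, when they are separable, the topics themselves.

For a finite vocabulary, Ding, Ishwar and Saligrama [1] determined which priors make separable topics identifiable. A *simplicial* condition governs the detection of novel words, and *affine independence* governs the estimation of topics. Their algorithm works on the normalized word co-occurrence matrix, at a cost polynomial in the vocabulary size. They close by defining separability for general measures, without an algorithm for that setting.

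Two obstacles stand in the way. First, no word ever occurs twice, so co-occurrences cannot be counted. Second, $P$ is a general Gaussian mixture. Learning it from independent samples has statistical query complexity $d^{\Omega(K)}$ [11] and is hard under lattice assumptions [12]. We show that a second word in each document removes both obstacles.

**Theorem 1 (informal).** *Let the topics be Gaussians in $\mathbb R^d$, with means of norm at most $1$ and covariance eigenvalues in $[1/\kappa,1]$. Let the prior be affinely independent with constant $\gamma$.*

1. *From two-word documents, $P$ can be learned to total variation $\epsilon$ in time $\mathrm{poly}(d,K,\kappa,1/\gamma,1/\epsilon)$.*
2. *If the topics are separable with inverse-polynomial parameters and weights, each topic can be recovered in polynomial time.*
3. *For single-topic documents and for Dirichlet priors, with inverse-polynomial weights, $\kappa$ can be replaced by $\log\kappa$.*
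4. *Under the simplicial condition alone, no statistical query algorithm is polynomial in $d$ with an exponent independent of $K$.*

The main idea is to replace a word that never recurs by a **virtual copy**. This is a function of moderate size that has, under every topic, the same expectation as the normalized indicator of the word. We build it by least squares, one symbol at a time. When the fit is poor, a **random projection** of its residual supplies a new function to fit with. A volume argument shows that polynomially many such functions are enough.

Section II reviews earlier work. Section III states the conditions and explains the noiseless geometry, and Section IV treats finite samples. Section V gives the algorithm, and Section VI applies it to Gaussians. All proofs are in the appendix.

## II. Related Work

Separable topics on a finite vocabulary were first learned in polynomial time in [2], and more practically in [1], [3]. For general measures, demixing is studied in [5]. Identifiability and consistency from grouped samples are studied in [6], [7]. These works do not give guarantees polynomial in the dimension. Blum and Haghtalab [8] assume that the topic weights are linear functions of each view. Multi-view moment methods [9] use three views and need a feature map, fixed in advance, under which the components are robustly linearly independent. Our algorithm constructs its own features and needs no such independence.

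General Gaussian mixtures are learnable in polynomial time for each fixed $K$ [10], [13], with an exponent that grows with $K$. Bounds polynomial in both $d$ and $K$ are known for smoothed parameters in high dimension [14]. They are also known for a common identity covariance, first with bounded means [15] and recently with arbitrary means [16]. We know of no earlier such bound for worst-case covariances and any constant number of samples per group.

Our technique draws on the learning of sequence models. Representing a hidden state by expectations of tests is standard [17]. Low-rank sequence models can be learned from conditional queries [18], [19]. The closest work in method is that of Golowich, Liu and Shetty [20], who use logit queries. From them we take the plan of solving a convex program along a sampled string, adding tests when it fails, and counting failures with an elliptical potential.

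Our setting differs in two ways. We make no queries, and our models need not have low rank. Even one correlated Gaussian has a past–future kernel of infinite rank. The feature-matching constraints of Section III-C take the place of low rank.

Reverse diffusion was applied to Gaussian mixtures in [21], [22]. Section VI uses it, together with a form of recursive preconditioning [25]. Our lower bound adapts the construction of [11] and the correlation argument of [26].

## III. Linear Topics, Conditions on the Mixing Weights, and the Geometric Intuition

**Notation:** We assume $a_k\ge a_{\min}>0$. Put
$$\pi_k(x)=\frac{d\nu_k}{dP}(x),\qquad \bar\beta_k(x)=a_k\pi_k(x),\qquad \bar R=\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1}.$$
Thus $\bar\beta(x)$ is the posterior distribution of the topic of $x$. The normalized co-occurrence matrix of [1] becomes the kernel
$$E(x,x')=\pi(x)^\top R\,\pi(x')=\bar\beta(x)^\top\bar R\,\bar\beta(x').\tag{1}$$
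We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a vector or matrix with rows $U_1,\dots,U_K$, let $\|U\|_a^2=\sum_ka_k|U_k|^2$.

Time means the expected number of real-arithmetic operations. Gaussian sampling, the Gaussian distribution function and matrix square roots count as primitives. The algorithms are given $K$ and bounds on the parameters in their guarantees.

### A. Key Structural Properties

**Definition 1 (Separability).** The topics are $(p,\zeta)$-*separable* if for each $k$ there is a set $\mathcal S_k$ with $\nu_k(\mathcal S_k)\ge p$ and $\nu_j(\mathcal S_k)\le\zeta\,\nu_k(\mathcal S_k)$ for all $j\ne k$.

Separability in the sense of [1, Definition 2] says that every $\zeta>0$ admits some $p>0$. If the pairwise total variation distances are at least $1-\zeta$, with $\zeta\le1/(2K)$, then the topics are $(1/2,2\zeta)$-separable. To see this, let $\mathcal S_k$ be the set where $\nu_k$ has the largest density.

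For the second property, let words be strings $y=(y_1,\dots,y_T)$ over a symbol space $\mathcal Y$. The following objects are known:

- a probability measure $\eta$ on $\mathcal Y$;
- a vector $\psi$ of functions orthonormal in $L^2(\eta)$, with $\psi_1=1$;
- feature vectors $\phi_t(y)$, $0\le t\le T$, that depend only on $y_{\le t}$ and have first coordinate $1$;
- a closed convex set $\mathcal C$ of vectors $v$ for which $v^\top\psi$ is a probability density with respect to $\eta$.

**Definition 2 (Linear Topics).** The topics are *linear* if there are unknown matrices $A_{k,t}$ such that, for every prefix, $A_{k,t}\phi_{t-1}(y)\in\mathcal C$ and
$$\nu_k(y_t\mid y_{<t})=\psi(y_t)^\top A_{k,t}\,\phi_{t-1}(y).\tag{2}$$
They have *size* $L$ if $T$, the dimensions and norms of $\psi$ and $\phi_t$, and all $\|A_{k,t}\|$ are at most $L$. We also require that evaluating $\psi$ and $\phi_t$, sampling $\eta$, and projecting onto $\mathcal C$ take time $\mathrm{poly}(L)$.

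The features may depend on the whole prefix in any way. For example, Bayesian networks of bounded in-degree on a finite alphabet are linear when they share a known variable order, even if each topic has its own unknown graph. Note that each $v\in\mathcal C$ equals $\int\psi\,(v^\top\psi)\,d\eta$, so $v_1=1$ and $|v|\le L$.

### B. Conditions on the Topic Mixing Weights

In [1], a prior is *simplicial* if no row of $\bar R$ lies in the convex hull of the others. It is $\gamma_a$-*affine-independent* if $|\bar Ru|\ge\gamma_a|u|$ whenever $\mathbf 1^\top u=0$. We use the following normalization.

**Condition 1.** $R\succeq\gamma\operatorname{diag}(a)$ for some $\gamma>0$.

**Proposition 1.** *Every prior satisfies $R\preceq\operatorname{diag}(a)$ and $R\mathbf 1=a$. A $\gamma_a$-affine-independent prior satisfies Condition 1 with $\gamma=\min\{1,\gamma_a^2a_{\min}^2\}$. Conversely, Condition 1 implies $\gamma$-affine-independence.*

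For matrices that arise from a prior, affine independence is therefore the same as full rank. Two important cases have
$$R=\gamma\operatorname{diag}(a)+(1-\gamma)aa^\top.\tag{3}$$
Single-topic documents give $\gamma=1$. A Dirichlet prior of total concentration $\alpha_0$ gives $\gamma=1/(1+\alpha_0)$.

**The Simplicial Condition Is Not Enough:** A statistical query algorithm asks for expectations of $[-1,1]$-valued functions of a document. It receives them up to an additive tolerance.

**Theorem 2.** *Fix $m,N\ge1$ and $\zeta>0$, and let $K=2m+3$. There is a simplicial prior and, for all large $d$, a family of $(1/2,\zeta)$-separable Gaussian topic models with the following property. Any statistical query algorithm on $N$-word documents that learns $P$ to total variation $1/5$ needs $2^{\Omega(\sqrt d)}$ queries or tolerance $O(d^{-(m+1)/8})$. The prior, the norms of the means and the extreme covariance eigenvalues do not depend on $d$.*

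### C. Geometric Implications: Virtual Copies of a Word

A *test* is a bounded function of a word, which may use fresh random coins. Let $b(f)=(\mathbb E_{\nu_k}f)_{k\le K}$. If $Y,Y'$ are the two words of a document, then
$$\mathbb E[f(Y)g(Y')]=b(f)^\top R\,b(g).\tag{4}$$
We cannot observe $b(f)$. Under Condition 1, however, (4) tells us whether it is small.

A virtual copy of a word $z$ is a test with $b(f)\approx\pi(z)$. By (1) and (4), virtual copies of $z$ and $z'$ let us estimate $E(z,z')$.

A test has *level* $t$ if it reads only $y_{\le t}$. Its *state* $\mathsf U_t(f)$ is the matrix whose $k$th row is $\mathbb E_{\nu_k}[f\phi_t]$. Fix a string $z$, positive numbers $q_1,\dots,q_T$, and a test $f_i$ of each level $i$. Define the *residuals*, which are functions of $y$:
$$r_0=f_0-1,\qquad r_i=f_i-f_{i-1}\frac{\psi(z_i)^\top\psi(y_i)}{q_i},\qquad s_{i,l}=f_i\cdot\big(\phi_{i,l}(y)-\phi_{i,l}(z)\big).\tag{5}$$
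Let $U_i=\mathsf U_i(f_i)$. Its first column is $u_i=b(f_i)$, and we write its rows as column vectors $U_{i,k}$. By (2) and orthonormality, $\mathbb E_{\nu_k}[\psi(y_i)\mid y_{<i}]=A_{k,i}\phi_{i-1}(y)$. Hence
$$b(r_0)=u_0-\mathbf 1,\qquad b(r_i)_k=u_{i,k}-\frac{\psi(z_i)^\top A_{k,i}U_{i-1,k}}{q_i},\qquad b(s_{i,l})_k=(U_{i,k})_l-\phi_{i,l}(z)u_{i,k}.\tag{6}$$
These expressions all vanish exactly when the states equal
$$U_i^\star=u_i^\star\,\phi_i(z)^\top,\qquad u^\star_{i,k}=\frac{\nu_k(z_{\le i})}{q_1\cdots q_i}.\tag{7}$$

The residuals $s_{i,l}$ are the feature-matching constraints. They force the features, averaged against $f_i$, to agree with those of $z$ within every topic. By linearity, the next symbol then behaves as if the prefix were $z_{\le i}$. If also $q_1\cdots q_T=P(z)$, then $f_T$ is a virtual copy of $z$.

## IV. Topic Geometry with Finite Samples: Path Regression and Random Projections

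Throughout this section the topics are linear and Condition 1 holds. Fix $\Pi\ge\max\{L,K,1/\gamma,\Pi_0\}$ and set
$$\tau=\Pi^{-10},\qquad\lambda=\Pi^{-C_1}.$$
Here $C_1$ is a large absolute constant, and $\Pi_0$ is a large constant chosen after $C_1$. In this section and in Appendices C and D, the exponents hidden in $\Pi^{O(1)}$ **do not depend on $C_1$**.

### A. Co-occurrence of Tests

Suppose each level $t$ has $m\le\Pi^5$ tests $f_{t,1},\dots,f_{t,m}$, all bounded by $1$. The *atoms* are the constant $1$, the products $f_{t,j}\phi_{t,l}$, and, for $t<T$, the products $f_{t,j}\psi_l(y_{t+1})$. Atoms with different indices are kept distinct.

Let $J$ be the matrix with one column $b(h)$ for each atom $h$, and let $G=J^\top RJ$. By (4), averaging over fresh documents and symmetrizing estimates $G$ to operator-norm error $\lambda$. Adding $2\lambda I$ gives a matrix $\widehat G$ with
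$$\lambda I\preceq\Delta:=\widehat G-G\preceq3\lambda I.\tag{8}$$

### B. Path Regression

The matrix $\widehat G$ defines a distribution $Q$ on strings, one symbol at a time. Suppose $z_{\le t}$ and the values $q_i=Q(z_i\mid z_{<i})$, $i\le t$, are given.

Write $f_i=\sum_jc_{ij}f_{i,j}$ with unknown coefficients $c$. Expand each residual in (5) with $i\le t$ in atoms, using the atoms $f_{i,j}\phi_{i,1}$ for $f_i$ itself. Stack the coefficient vectors as $\rho=\Phi(z)c-\rho_0$, where the unit vector $\rho_0$ represents the constant in $r_0$. The matrices $G,\widehat G,\Delta,J,R$ act on stacked vectors block by block. Solve
$$V_t(z)=\min_c\ \rho^\top\widehat G\rho.\tag{9}$$

Each $c_{ij}$ is a coordinate of $\rho$, so the minimizer is unique. Increasing $t$ only adds residuals, and $c=0$ is feasible. At the minimizer we therefore have
$$\lambda|c|^2\le\lambda|\rho|^2\le V_t\le V_T\le2.\tag{10}$$

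For the minimizing $f_t$, let $w_l$ be the $\widehat G$-inner product of $f_t\psi_l(y_{t+1})$ with the constant atom. Let $\hat v$ minimize $|w-w_1v|$ over $v\in\mathcal C$, and set
$$Q(\,\cdot\mid z_{\le t})=(1-\tau)\,\hat v^\top\psi+\tau.$$
This density lies in $[\tau,L^2]$, so it can be sampled by rejection.

Finally, let $\widehat E(z,z')$ be the $\widehat G$-inner product of the tests $f_T$ obtained for $z$ and for $z'$. This kernel is positive semidefinite.

**Lemma 1 (A Small Residual Certifies Accuracy).** *Assume (8) and $\mathbb E_QV_T\le3\lambda^{1/4}$. Then $\mathrm{TV}(P,Q)\le1/\Pi$. Moreover, there is a set $\mathcal G$ with $P(\mathcal G)\ge1-1/\Pi$ such that $|\widehat E-E|\le1/\Pi$ on $\mathcal G\times\mathcal G$.*

### C. New Tests via Random Projections

For a full string $z$, let $\omega(z)$ list the number $1$, the entries of all $\psi(z_i)/q_i$, and the entries of all $\phi_i(z)$. With $\rho$ the minimizer of (9) at $t=T$, put
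$$g(z)=\widehat G^{1/2}\rho,\qquad\xi(z)=\omega(z)\otimes g(z).$$
Since $|g|^2=V_T\le2$, the $\ell_1$ norm of $\xi$ is at most a known number $\Omega=\Pi^{O(1)}$.

Draw a vector $\sigma$ of independent uniform signs and let $F=\sigma^\top\xi/\Omega$. Define the level-$t$ test $F^{(t)}$ as follows: keep the first $t$ symbols of the word, complete the string by sampling from $Q$, and evaluate $F$.

To measure progress, give the space of states the inner product of $\|\cdot\|_a$. Let $B_tc=\sum_jc_j\mathsf U_t(f_{t,j})$ and $S_t=\lambda I+B_tB_t^*$.

**Lemma 2 (A Large Residual Yields a New Direction).** *Assume (8) and $\mathbb E_QV_T\ge\lambda^{1/4}$. With probability at least $1/12$ over $\sigma$, adding $F^{(t)}$ to level $t$ for every $t$ at least doubles $\prod_t\det S_t$.*

## V. Algorithm and Analysis

**Algorithm 1 (LearnKernel).** Start with the constant test $1$ at every level. Repeat at most $\Pi^5$ times:

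1. Compute $\widehat G$ from fresh documents. Abort unless $\widehat G\succeq\lambda I$.
2. Estimate $\mathbb E_QV_T$ to within $\lambda^{1/4}$ by sampling from $Q$. If the estimate is at most $2\lambda^{1/4}$, return $Q$ and $\widehat E$.
3. Otherwise draw $\sigma$ and add $F^{(t)}$ to each level $t$.

**Algorithm 2 (EstimateTopics).**

1. Run Algorithm 1. Draw $n_0=\lceil2\log(3K/\delta)/(p\,a_{\min})\rceil$ fresh independent words and form their kernel matrix $\widehat{\mathbf E}$.
2. Apply successive projection to the columns of $\widehat{\mathbf E}^{1/2}$: select the longest column, project it out of all columns, and repeat until $K$ columns are selected. Call the corresponding words $z^1,\dots,z^K$.
3. Let $\hat\beta(z)=[\widehat E(z^k,z^l)]_{k,l}^{-1}\,[\widehat E(z^k,z)]_k$, with entries clipped to $[0,1]$. Return $\hat\nu_k\propto\hat\beta_k\,Q$.

**Computational and Statistical Efficiency:** The first guarantee needs neither separability nor a lower bound on the weights.

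**Theorem 3.** *Let the topics be linear of size $L$, and let Condition 1 hold. There is an absolute constant $C_0$ such that Algorithm 1 reads at most $\Pi^{C_0}$ two-word documents and runs in time $\mathrm{poly}(\Pi)$. With probability at least $1-1/\Pi$, its output satisfies the conclusions of Lemma 1.*

**Theorem 4.** *Suppose also that the topics are $(p,\zeta)$-separable, and let $\Upsilon=2K/(\gamma a_{\min})$. Let $\Pi$ exceed a fixed polynomial in $\Upsilon,1/p,1/\epsilon,1/\delta$. With probability at least $1-\delta$, after relabeling, the output of Algorithm 2 satisfies*
$$\mathrm{TV}(\hat\nu_k,\nu_k)\le\epsilon+\Upsilon^{C_2}\zeta\qquad\text{for all }k,$$
*where $C_2$ is an absolute constant.*

## VI. Gaussian Topics

Let $\nu_k=\mathcal N(\mu_k,\Sigma_k)$, scaled so that $|\mu_k|\le1$ and $\Sigma_k\preceq I$. Assume Condition 1. For $0<s\le1$, adding independent noise to each word produces the smoothed topics $\nu_k^s=\mathcal N(\mu_k,\Sigma_k+sI)$.

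**Definition 3 (Guide).** For $\Lambda\ge1$, a $\Lambda$-*guide at scale* $s$ is a list of at most $\Lambda$ pairs $(\tilde\mu,\tilde\Sigma)$ with $\tilde\Sigma\succ0$. For each $k$, some pair must satisfy
$$\Lambda^{-1}\tilde\Sigma\preceq\Sigma_k+sI\preceq\Lambda\tilde\Sigma,\qquad|\tilde\Sigma^{-1/2}(\mu_k-\tilde\mu)|^2\le\Lambda.$$

The single pair $(0,I)$ is always a $(2/s)$-guide.

**Gaussians Are Almost Linear:** We turn a word into a string by burying it in noise and then removing the noise in small steps.

**Lemma 3.** *Fix an integer $r\ge5$. Let a $\Lambda$-guide at scale $s$ be given, and let $H\ge(d\Lambda)^2+\log(1/s)$ be an integer larger than a constant depending on $r$. There is a randomized encoding of words as strings, computable and invertible in time $\mathrm{poly}(H^r)$, with the following property. The encoded topics $\nu_k^s$ are within total variation $H^{-r^2}$ of linear topics of size $H^{5r}$.*

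The exponent of the error is quadratic in $r$, while that of the size is linear. For a large constant $r$, Algorithm 1 therefore reads too few documents to notice the error.

**Lemma 4.** *Given a $\Lambda$-guide at scale $s$, each of the following tasks for the smoothed model can be done with probability at least $1-\delta$. The time and the number of documents are polynomial in $d,K,\Lambda,\log(2/s),1/\gamma,1/\epsilon,1/\delta$ and the additional parameters listed.*

1. *Construct a sampler within total variation $\epsilon$ of the word distribution.*
2. *Compute $E$ to within $\epsilon$ on all pairs among $n$ fresh independent words (additional parameters $n$ and $1/a_{\min}$).*
3. *If the smoothed topics are $(p,\zeta)$-separable, construct samplers within total variation $\epsilon+2\Upsilon^{C_2}\zeta$ of them (additional parameters $1/p$ and $1/a_{\min}$).*

**Refreshing the Guide:** Under (3), the kernel reveals which words come from overlapping topics. This yields a new guide whose quality does not depend on that of the old one.

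**Lemma 5.** *Assume (3) with $\gamma$ known. There is $\Lambda_0=\mathrm{poly}(d,1/a_{\min},1/\delta)$ such that any $\Lambda$-guide at scale $s$ can be converted into a $\Lambda_0$-guide at scale $s$, with probability at least $1-\delta$. The cost is polynomial in $\Lambda,\Lambda_0,\log(2/s),1/\gamma$.*

**Theorem 5.** *Let $|\mu_k|\le1$ and $\kappa^{-1}I\preceq\Sigma_k\preceq I$ for all $k$, and let Condition 1 hold. Each of the following is achieved from two-word documents with probability at least $1-\delta$.*

1. *A sampler within total variation $\epsilon$ of $P$ is constructed in time $\mathrm{poly}(d,K,\kappa,1/\gamma,1/\epsilon,1/\delta)$.*
2. *Suppose the topics are $(p,\zeta)$-separable with $\zeta\le\epsilon^2\Upsilon^{-C_3}$, for an absolute constant $C_3$. Then $K$ Gaussians are found that match the topics to total variation $\epsilon$, after relabeling. The time is also polynomial in $1/p$ and $1/a_{\min}$.*
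3. *Suppose (3) holds with $\gamma$ known. Then both running times hold with $\kappa$ replaced by $\log(2\kappa)/a_{\min}$.*

The case $\gamma=1$ deserves emphasis. Given pairs of samples that share a component, an arbitrary mixture of Gaussians is learnable in time $\mathrm{poly}(d,1/a_{\min},\log\kappa,1/\epsilon)$.

## VII. Conclusion and Discussion

Affine independence was introduced as a condition for identifying separable topics. For high-dimensional words it also has a computational role. With it, two words per document make Gaussian topics learnable in polynomial time. With only the simplicial condition, statistical query algorithms fail at every fixed document length.

The results have limits. The exponents are large, and we make no claim of practical efficiency. Without separability, the estimate is a sampler rather than a list of $K$ Gaussians. Theorem 2 exhibits hard singular priors, but it does not say that every singular prior is hard. We do not know whether the logarithmic dependence on $\kappa$ extends beyond priors of the form (3).

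## Appendix

### A. Proof of Proposition 1

Jensen's inequality gives $(v^\top\theta)^2\le\sum_k\theta_kv_k^2$, so $R\preceq\operatorname{diag}(a)$. Since $\theta^\top\mathbf 1=1$, we have $R\mathbf 1=a$ and $\bar Ra=\mathbf 1$.

Write any $x$ as $u+ta$ with $\mathbf 1^\top u=0$. Then
$$x^\top\bar Rx=u^\top\bar Ru+t^2,\qquad x^\top\operatorname{diag}(a)^{-1}x\le|u|^2/a_{\min}+t^2.$$
Affine independence gives $u^\top\bar Ru\ge|\bar Ru|^2/\|\bar R\|\ge a_{\min}\gamma_a^2|u|^2$. Hence $\bar R\succeq\gamma\operatorname{diag}(a)^{-1}$ with the stated $\gamma$, which is Condition 1. Conversely, Condition 1 gives $\bar R\succeq\gamma I$. ∎

### B. Proof of Theorem 2

*The prior.* The Gauss–Hermite rules with $m+1$ and $m+2$ nodes have positive weights and disjoint nodes. Each reproduces the standard normal moments up to order $m$. Let $x_1,\dots,x_K$ be all these nodes.

For each $k$, there is a probability vector $\theta^{(k)}$ with the same moments that vanishes at $k$ and nowhere else. To obtain it, start from the rule that omits $x_k$. Give a small positive weight to each unused node other than $x_k$. Then restore the moments by solving a Vandermonde system on $m+1$ nodes of the starting rule.

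Let the prior be uniform on the $\theta^{(k)}$. Suppose row $k$ of $\bar R$ were a convex combination of the others, with weights $c_l$. The quadratic form of $\bar R$ would then vanish at $e_k-c$, so $\theta_k/a_k=\sum_{l\ne k}c_l\theta_l/a_l$ almost surely. This fails at $\theta^{(k)}$. Thus the prior is simplicial.

*The topics.* For a unit vector $v$, let
$$\nu_k=\mathcal N\big(\sqrt{1-s}\,x_kv,\ I-(1-s)vv^\top\big).$$
Let $I_k$ be the interval of radius $s^{1/4}$ about $\sqrt{1-s}\,x_k$. Fix $s$ so small that these intervals are disjoint, have total length at most $1/4$, and satisfy $\nu_k(v^\top x\notin I_k)\le\min\{\zeta/2,1/4\}$. The topics are then $(1/2,\zeta)$-separable.

Let $P_v$ be the word distribution. If $|v^\top v'|\le1/2$, then under $P_{v'}$ the variable $v^\top x$ has an independent normal summand of variance at least $3/4$. Its density is therefore at most $1$. The event $v^\top x\in\bigcup_kI_k$ now shows that $\mathrm{TV}(P_v,P_{v'})\ge1/2$.

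*Correlations.* Let $\mathrm{He}_i$ be the Hermite polynomials. Given $\theta$, the density of a word relative to $\mathcal N(0,I)$ is
$$1+\sum_{i>m}\alpha_i(\theta)\,\mathrm{He}_i(v^\top x)/\sqrt{i!},$$
where $\sum_i\alpha_i(\theta)^2$ is bounded independently of $d$. Two such densities have inner product $1+\sum_{i>m}\alpha_i(\theta)\alpha_i(\theta')(v^\top v')^i$.

Let $D_v$ be the density of a document relative to $N$ independent standard normal words. Taking $N$th powers and averaging over $\theta,\theta'$ gives
$$|\langle D_v-1,D_{v'}-1\rangle|\le c\,|v^\top v'|^{m+1},$$
with $c$ independent of $d$.

A random choice yields $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Put $t^2=2c\,d^{-(m+1)/4}$. Suppose that, for $n$ of these vectors, a query differs by more than $t$ from its value under standard normal words. Cauchy–Schwarz, applied to the appropriate signed sum of the $D_v-1$, gives
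$$n^2t^2\le nc+n^2c\,d^{-(m+1)/4}.$$
Hence $n\le d^{(m+1)/4}$.

Fix the algorithm's coins and answer every query by its standard normal value. After $q$ queries of tolerance at least $t$, these answers are valid for all but $q\,d^{(m+1)/4}$ vectors. The output is within $1/5$ of at most one $P_v$. Averaging over the coins proves the theorem. ∎

### C. Proof of Lemma 1

*Errors in the states.* Fix $t$ and $z_{\le t}$. Let $U_i$ be the states of the minimizer of (9). By Condition 1 and (8), the sum of $\|b(\cdot)\|_a^2$ over all residuals is at most $V_t/\gamma$. By (6), the matrices $D_i=U_i-u_i\phi_i(z)^\top$ thus satisfy $\|D_i\|_a\le\sqrt{V_t/\gamma}$.

Put $\ell_{i,k}=\nu_k(z_i\mid z_{<i})/q_i$ and $\varepsilon_0=u_0-\mathbf 1$. For $i\ge1$, (6) gives
$$u_{i,k}=\ell_{i,k}u_{i-1,k}+\varepsilon_{i,k},\qquad\varepsilon_{i,k}=b(r_i)_k+\psi(z_i)^\top A_{k,i}D_{i-1,k}/q_i.$$
Each $\|\varepsilon_i\|_a$ is at most $\Pi^{O(1)}\sqrt{V_t}$. Unrolling the recursion gives
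$$u_{t,k}-u^\star_{t,k}=\sum_{i=0}^t\varepsilon_{i,k}\prod_{j=i+1}^t\ell_{j,k}.$$
Define
$$W_t=\sum_k\sum_{i=0}^t\prod_{j=i+1}^t\ell_{j,k}\ \ge1,\qquad \mathcal E_t=W_t\sqrt{V_t}.$$
We have shown that
$$\|U_t-U_t^\star\|_a\le\Pi^{O(1)}\mathcal E_t.\tag{11}$$

Under $Q$, each $\ell_{j,k}$ has conditional mean $1$ given $z_{<j}$. Therefore $\mathbb E_QW_t=K(t+1)$. This is why errors do not compound along the string. By Cauchy–Schwarz and (10),
$$\mathbb E_Q\sqrt{\mathcal E_t}\le(\mathbb E_QV_T)^{1/4}\sqrt{K(T+1)}\le\Pi^{O(1)}\lambda^{1/16}.\tag{12}$$

*The word distribution.* Let $\varrho_t=P(z_{\le t})/Q(z_{\le t})$. Let $v\in\mathcal C$ be the coefficient vector of $P(\cdot\mid z_{\le t})$, chosen arbitrarily if $\varrho_t=0$.

Since $R\mathbf 1=a$, computing $w$ with $G$ in place of $\widehat G$ would give $\sum_ka_kA_{k,t+1}U_{t,k}$. Using $\widehat G$ changes each entry by at most $3\lambda|c|\le3\mathcal E_t$. Also,
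$$\sum_ka_kA_{k,t+1}U^\star_{t,k}=\varrho_tv.$$
So (11) gives $|w-\varrho_tv|\le\Pi^{O(1)}\mathcal E_t$.

Members of $\mathcal C$ have first coordinate $1$ and norm at most $L$. A bound of the same form therefore holds, in turn, for $|w_1-\varrho_t|$, for $|w-w_1v|$, for $|w-w_1\hat v|$ by the choice of $\hat v$, and for $\varrho_t|\hat v-v|$.

By orthonormality, the conditional laws of $z_{t+1}$ under $P$ and $Q$ are within total variation $\tau+|\hat v-v|$. Couple the prefixes optimally, and on agreement couple the next symbols optimally. Appending a symbol then increases total variation by at most
$$\mathbb E_Q\big[\min(1,\varrho_t)\min(1,\tau+|\hat v-v|)\big]\le\tau+\mathbb E_Q\min(1,\Pi^{O(1)}\mathcal E_t).$$
Using $\min(1,x)\le\sqrt x$ and (12), we obtain
$$\mathrm{TV}(P,Q)\le T\tau+\Pi^{O(1)}\lambda^{1/16}\le2\Pi^{-9}.$$

*The kernel.* Let $\mathcal G$ be the set where
$$\mathcal E_T\le\lambda^{1/16},\qquad|\varrho_T-1|\le\Pi^{-6},\qquad\|\pi\|_a\le\Pi^2.$$
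By Markov's inequality, the first two conditions fail with $Q$-probability at most $\Pi^{O(1)}\lambda^{1/32}+4\Pi^{-3}$. The third fails with $P$-probability at most $\Pi^{-3}$, because $\mathbb E_P\|\pi\|_a^2=\sum_k\mathbb E_{\nu_k}\bar\beta_k\le K$. Thus $P(\mathcal G)\ge1-1/\Pi$.

Since $u_T^\star=\varrho_T\pi$, on $\mathcal G$ we have $\|u_T-\pi\|_a\le2\Pi^{-4}$. For $z,z'\in\mathcal G$, the bound $R\preceq\operatorname{diag}(a)$ gives
$$|u_T(z)^\top Ru_T(z')-E(z,z')|\le5\Pi^{-2}.$$
By (10), $\Delta$ contributes at most $3\sqrt{V_T(z)V_T(z')}\le3\lambda^{1/8}$ to $\widehat E(z,z')$. The total error is at most $1/\Pi$. ∎

### D. Proof of Lemma 2

Let $B$ and $S$ be the block-diagonal operators formed from the $B_t$ and the $S_t$. Let $U^\star=(U_0^\star,\dots,U_T^\star)$.

By (6) and (7), there is a linear map $\mathcal A(z)$ such that, for every $c$,
$$J(\Phi(z)c-\rho_0)=\mathcal A(z)(Bc-U^\star).\tag{13}$$
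Both $\Phi$ and $\mathcal A$ are linear in $\omega$:
$$\Phi(z)=\sum_e\omega_e(z)\Phi_e,\qquad\mathcal A(z)=\sum_e\omega_e(z)\mathcal A_e.$$
The operators $\Phi_e$ and $\mathcal A_e$ do not depend on $z$ and have norm $\Pi^{O(1)}$. For $\mathcal A_e$ this holds in the norm $\|\cdot\|_a$, because $\mathcal A_e$ acts on each topic separately.

Let $\rho$ be the minimizer at $t=T$. For the analysis only, define
$$c'=B^*S^{-1}U^\star,\qquad\rho'=\Phi c'-\rho_0.$$
Then $Bc'-U^\star=-\lambda S^{-1}U^\star$. The normal equations $\rho^\top\widehat G\Phi=0$ give $V_T=\rho^\top\widehat G\rho'$. Substituting $\widehat G=J^\top RJ+\Delta$ and (13), we find
$$V_T=-\rho^\top\Delta\rho_0+\sqrt\lambda\sum_e\omega_e\,g^\top\Gamma_e\,S^{-1/2}U^\star,\tag{14}$$
where
$$\Gamma_e=-\widehat G^{-1/2}J^\top R\,\mathcal A_e\,\sqrt\lambda\,S^{-1/2}+\lambda^{-1/2}\widehat G^{-1/2}\Delta\,\Phi_e\,B^*S^{-1/2}.$$

The operators $\widehat G^{-1/2}J^\top R^{1/2}$, $\sqrt\lambda S^{-1/2}$ and $B^*S^{-1/2}$ are contractions. Also $|R^{1/2}u|\le\|u\|_a$, and $\|\lambda^{-1/2}\widehat G^{-1/2}\Delta\|\le3$ by (8). Hence $\|\Gamma_e\|\le\Pi^{O(1)}$, and $\Gamma_e$ does not depend on $z$. By (10), $|\rho^\top\Delta\rho_0|\le5\sqrt\lambda$.

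Let $\Xi=\mathbb E_Q[S^{-1/2}U^\star\xi^\top]$, viewed as a linear map into the space of states. All dimensions are $\Pi^{O(1)}$. Taking expectations in (14) therefore gives
$$\lambda^{1/4}\le5\sqrt\lambda+\Pi^{O(1)}\sqrt\lambda\,\|\Xi\|_F.$$
For large $C_1$ it follows that $\|\Xi\|_F^2\ge2\Omega^2$.

We have $\mathbb E_\sigma\|\Xi\sigma\|^2=\|\Xi\|_F^2$ and $\mathbb E_\sigma\|\Xi\sigma\|^4\le3\|\Xi\|_F^4$. By the Paley–Zygmund inequality, $\|\Xi\sigma\|^2\ge\Omega^2$ with probability at least $1/12$.

Now $u^\star_{t,k}=\nu_k(z_{\le t})/Q(z_{\le t})$. Weighting $Q$ by this ratio replaces the law of the prefix by $\nu_k$ and leaves the conditional law of the continuation unchanged. This gives the exact identity
$$\mathbb E_Q[F\,U_t^\star]=\mathsf U_t(F^{(t)}).$$
On the event above, we conclude that
$$\sum_t\|S_t^{-1/2}\mathsf U_t(F^{(t)})\|_a^2=\|\Xi\sigma\|^2/\Omega^2\ge1.$$
Adding the new tests multiplies $\prod_t\det S_t$ by $\prod_t\big(1+\|S_t^{-1/2}\mathsf U_t(F^{(t)})\|_a^2\big)\ge2$. ∎

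### E. Proof of Theorem 3

Atoms are bounded by $L$, and $V_T\le2$. By Hoeffding's inequality, polynomially many samples per round make (8) and the estimate in Step 2 valid in all rounds, except with probability $1/(2\Pi)$.

Each state space has dimension at most $KL$, and the state of each test has norm at most $L$. Therefore
$$1\le\prod_t\det(S_t/\lambda)\le(1+2\Pi^5L^2/\lambda)^{(T+1)KL}.$$
This product never decreases, so it can double fewer than $\Pi^4$ times once $\Pi\ge\Pi_0$.

Call a round successful if the product doubles, or if by that round the algorithm has stopped or an estimate has failed. By Lemma 2, each round is successful with conditional probability at least $1/12$. A Chernoff bound gives at least $\Pi^4$ successes in $\Pi^5$ rounds, except with probability $1/(2\Pi)$.

Outside the two exceptional events, the algorithm must have stopped with $\mathbb E_QV_T\le3\lambda^{1/4}$. Lemma 1 then applies.

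A test is specified by the matrix $\widehat G$ and the signs $\sigma$ of the round that created it. Evaluating it solves $T+1$ least-squares problems and calls no earlier test. The running time is therefore polynomial. ∎

### F. Proof of Theorem 4

We use the following guarantee for successive projection [23, Theorem 3]. Let $\mathbf V$ have $K$ independent columns, least singular value $\varsigma$, and condition number $\chi$. Suppose each data vector is within $\varepsilon$ of a convex combination of the columns of $\mathbf V$. Suppose also that each column of $\mathbf V$ occurs among these combinations. If $\varepsilon\le c\,\varsigma/(\sqrt K\chi^2)$ for a small absolute constant $c$, then the selected vectors match the columns of $\mathbf V$ to within $O(\chi^2\varepsilon)$.

Separability gives
$$\int_{\mathcal S_k}(1-\bar\beta_k)\,dP=\sum_{j\ne k}a_j\nu_j(\mathcal S_k)\le\zeta P(\mathcal S_k)/a_{\min}.$$
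By Markov's inequality, a random word has $\bar\beta_k\ge1-2\zeta/a_{\min}$ with probability at least $pa_{\min}/2$. Take $\Pi\ge3n_0/\delta$. With probability at least $1-\delta$, Algorithm 1 succeeds, all sampled words lie in $\mathcal G$, and the sample contains such a word for every $k$.

Let $\mathbf E$ be the true kernel matrix of the sample. Then
$$\|\widehat{\mathbf E}^{1/2}-\mathbf E^{1/2}\|\le\|\widehat{\mathbf E}-\mathbf E\|^{1/2}\le\sqrt{n_0/\Pi}.$$
By (1) and $n_0\ge K$, the column of $\mathbf E^{1/2}$ for a word $z$ is $\mathbf V\bar\beta(z)$, where $\mathbf V=O\bar R^{1/2}$ and $O$ has orthonormal columns. The eigenvalues of $\bar R$ lie in $[\gamma,1/a_{\min}]$.

Put $\epsilon'=\zeta+\sqrt{n_0/\Pi}$. We may assume that $\epsilon'$ is at most a sufficiently high fixed power of $1/\Upsilon$, since otherwise the claimed bound exceeds $1$. The cited guarantee then gives $|\bar\beta(z^k)-e_k|\le\Upsilon^{O(1)}\epsilon'$ after relabeling.

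Consequently, the matrix inverted in Step 3 is within $\Upsilon^{O(1)}\epsilon'$ of $\bar R$. For $z\in\mathcal G$, the vector in Step 3 is within $\Upsilon^{O(1)}\epsilon'$ of $\bar R\bar\beta(z)$. Hence $|\hat\beta-\bar\beta|\le\Upsilon^{O(1)}\epsilon'$ on $\mathcal G$. Since $a_k\nu_k=\bar\beta_kP$,
$$\|\hat\beta_kQ-a_k\nu_k\|_1\le\Upsilon^{O(1)}\epsilon'+3/\Pi.$$
Normalizing loses a factor of at most $2/a_{\min}$. ∎

### G. Proof of Lemma 3

*The encoding.* Put $h=H^{-2r}$, $n_1=2H/h^2$, and $s_0=s(1-h^2)^{-n_1}\ge e^H$. Let $D_0=s_0I$. Obtain $D_t$ from $D_{t-1}$ by multiplying the $j$th diagonal entry by $1-h^2$, where $j=j(t)$ cycles through the coordinates. Then $D_{dn_1}=sI$.

Let $X_{dn_1}$ be the smoothed word. Working backwards, let $X_{t-1}$ be $X_t$ plus independent $\mathcal N(0,D_{t-1}-D_t)$ noise. The string consists of the $d$ coordinates of $X_0/\sqrt{s_0}$, followed by
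$$Y_t=\frac{(X_t-X_{t-1})_j}{h\sqrt{(D_{t-1})_{jj}}},\qquad t=1,\dots,dn_1.$$
Its length is $T\le H^{4r+2}$. The symbols preceding $Y_t$ determine $X_{t-1}$, and the whole string determines the word.

*The conditional laws.* Fix $k$ and $t$. Write $D=D_{t-1}$ and $C=\Sigma_k+D$. The earlier points of the chain are $X_{t-1}$ plus independent noise. Gaussian conditioning therefore shows that, given the past, $Y_t\sim\mathcal N(hu,1-h^2v)$, where
$$u=-\sqrt{D_{jj}}\,e_j^\top C^{-1}(X_{t-1}-\mu_k),\qquad v=D_{jj}(C^{-1})_{jj}\in[0,1].$$

For each pair in the guide, put
$$\tilde C=\tilde\Sigma+D-sI,\qquad Z=\tilde C^{-1/2}(X_{t-1}-\tilde\mu).$$
Let $\bar Z$ be $Z$ with its coordinates clipped to $[-H,H]$. The features are all monomials of degree at most $r$ in $\bar Z$, for every pair in the guide. Their number and their joint norm are at most $H^{2r}$.

For the pair that matches topic $k$, we have $\Lambda^{-1}\tilde C\preceq C\preceq\Lambda\tilde C$. It follows that $u=\alpha_0+\alpha_1^\top Z$ with $|\alpha_0|\le\Lambda$ and $|\alpha_1|\le\sqrt\Lambda$.

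Under topic $k$, this $Z$ is Gaussian, with mean of norm at most $\sqrt\Lambda$ and covariance at most $\Lambda I$. Thus $\bar Z\ne Z$ with probability at most $e^{-H}$. Put $\bar u=\alpha_0+\alpha_1^\top\bar Z$, so that $|\bar u|\le H^2$ always.

The density of $\mathcal N(h\bar u,1-h^2v)$ relative to $\mathcal N(0,1)$ is
$$\sum_{i\ge0}\frac{h^ic_i(\bar u)}{i!}\,\mathrm{He}_i,\qquad c_i(u)=\mathbb E\,(u+\sqrt{-v}\,G_0)^i,\quad G_0\sim\mathcal N(0,1).$$
This follows from the generating function of the Hermite polynomials. Each $c_i$ is a real polynomial of degree $i$, and $|c_i(\bar u)|\le(2H^2\sqrt i)^i$ for $i\ge1$. Since $i!\ge(i/e)^i$, the terms with $i>r$ have total $L^2$ norm at most $2(4hH^2)^{r+1}$.

*The linear topics.* Let $\eta$ be the standard normal law conditioned on $\mathcal Y=[-H,H]$. Let $\psi$ list its orthonormal polynomials of degree at most $r$. Their coefficients converge as $H\to\infty$, so $|\psi|\le H^{r+1}$ on $\mathcal Y$. We may therefore take
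$$\mathcal C=\{w:\ w_1=1,\ |w-e_1|\le H^{-r-1}\}.$$

Give the first $d$ symbols the law $\eta$. Give each later symbol the following conditional density with respect to $\eta$:
$$1+\sum_{i=1}^r\frac{h^ic_i(\bar u)}{i!}\Big(\mathrm{He}_i-\int\mathrm{He}_i\,d\eta\Big).$$
Its $L^2(\eta)$ distance from $1$ is $O_r(hH^2)\le H^{-r-1}$, so its coefficient vector lies in $\mathcal C$. It is a polynomial of degree at most $r$ in $\bar Z$. Since $h(1+|\alpha_0|+\|\alpha_1\|_1)\le1$, it has the form (2) with $\|A_{k,t}\|=O_r(1)$. The resulting topics are linear of size at most $H^{5r}$.

*The error.* The first $d$ symbols contribute total variation $O(de^{-H/2})$. At each later step, clipping contributes at most $e^{-H}$ in expectation. Replacing the normal law by $\eta$ and centering contributes at most $e^{-H}$. Truncating the series contributes at most $2(4hH^2)^{r+1}$. The sum over all steps is
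$$O_r\big(H^{4r+2-(2r-2)(r+1)}\big)\le H^{-r^2},$$
because $r\ge5$ and $H$ is large. ∎

### H. Proof of Lemma 4

Take $r=\lceil5C_0\rceil+5$. Let $H$ be a sufficiently large polynomial in the listed parameters, and set $\Pi=H^{5r}$. Encode every smoothed word by Lemma 3.

The algorithms read at most $3\Pi^{C_0}$ words. We can couple these with words from the linear model, keeping the same mixing weights and topic labels. The coupling fails with probability at most $3H^{5rC_0-r^2}\le\delta/2$. Theorems 3 and 4 therefore apply to the linear model. Decoding does not increase total variation, which proves Part 1.

If each topic moves by at most $t\le p/2$ in total variation, then $(p,\zeta)$-separability becomes $(p/2,\,2\zeta+2t/p)$-separability. With $t=H^{-r^2}$, Theorem 4 gives Part 3.

For Part 2, the encoding is invertible and does not depend on the topic. So the posterior $\bar\beta$ of a string equals that of its word. Let $\tilde\beta$, $\tilde P$ and $\tilde\nu_k$ belong to the linear model. As measures on strings,
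$$|\tilde\beta_k-\bar\beta_k|\,P\le\tilde\beta_k|P-\tilde P|+a_k|\tilde\nu_k-\nu_k|.$$
Hence $\mathbb E_P\|\tilde\beta-\bar\beta\|_1\le4t$. Except with probability $4n\sqrt t$, the two posteriors are within $\sqrt t$ in $\ell_1$ at all $n$ words. By (1), the two kernels then differ by at most $2\sqrt t/a_{\min}$. All $n$ words lie in $\mathcal G$ except with probability $n(t+1/\Pi)$. This proves Part 2. ∎

### I. Proof of Lemma 5

All quantities refer to the smoothed model. Write $C_k=\Sigma_k+sI$ and $\mathrm{BC}(k,l)=\int\sqrt{\nu_k^s\nu_l^s}$. By (3),
$$E_0(x,x'):=\frac{E(x,x')-1+\gamma}{\gamma}=\sum_la_l\pi_l(x)\pi_l(x').$$

Draw $n=\lceil C(d+\log(2K/\delta))/a_{\min}\rceil$ independent words $x_i$, where $C$ is a large constant. Let $k_i$ be their hidden topics, and put $\varepsilon=\delta/(8nK)$. With probability at least $1-\delta/2$, the following hold for all $i,k,l$:

1. The scatter matrix of the words of topic $k$ about their average is at least $C_k$.
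2. $|C_{k_i}^{-1/2}(x_i-\mu_{k_i})|^2\le d/\varepsilon$.
3. $\pi_{k_i}(x_i)\ge\varepsilon$.
4. $\pi_l(x_i)\le\mathrm{BC}(k_i,l)/(\varepsilon a_{\min})$.

The first follows from a Chernoff bound and the standard bound on the least singular value of a Gaussian matrix. The second is Markov's inequality. The third holds because $\nu_k^s(\pi_k<\varepsilon)\le\varepsilon$. The fourth is Markov's inequality again, since $P\ge a_{\min}\sqrt{\nu_k^s\nu_l^s}$.

Put $\vartheta=a_{\min}\varepsilon^2$. Use Lemma 4 to estimate every $E_0(x_i,x_j)$ to within $\vartheta/4$, with failure probability $\delta/2$. *Link* $i$ and $j$ when the estimate is at least $\vartheta/2$. By Property 3, words of the same topic are linked.

If $i$ and $j$ are linked, some $l$ has $\pi_l(x_i)\pi_l(x_j)\ge\vartheta/4$. Since $\pi_l\le1/a_{\min}$, Property 4 shows that $\mathrm{BC}(k_i,l)$ and $\mathrm{BC}(k_j,l)$ are both at least $b_0=\varepsilon\vartheta a_{\min}^2/4$.

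If $t_1,\dots,t_d$ are the eigenvalues of $C_k^{-1}C_l$, then
$$\mathrm{BC}(k,l)=\prod_{e=1}^d\Big(\frac{2\sqrt{t_e}}{1+t_e}\Big)^{1/2}\exp\Big(-\tfrac14(\mu_k-\mu_l)^\top(C_k+C_l)^{-1}(\mu_k-\mu_l)\Big).$$
Every factor is at most $1$. So $\mathrm{BC}(k,l)\ge b_0$ forces $t_e\in[b_0^4/4,\,4/b_0^4]$ for all $e$. It also bounds the quadratic form by $4\log(1/b_0)$.

Apply this to $(k_i,l)$ and to $(k_j,l)$, and use Property 2. For linked words we obtain
$$|C_{k_i}^{-1/2}(x_j-x_i)|^2\le\mathrm{poly}(d,1/b_0).\tag{15}$$

Output the $n$ pairs
$$\tilde\mu_i=x_i,\qquad\tilde\Sigma_i=\sum_{j\text{ linked to }i}(x_j-x_i)(x_j-x_i)^\top.$$
Scatter about any point dominates scatter about the average, so Property 1 gives $\tilde\Sigma_i\succeq C_{k_i}$. By (15), $\tilde\Sigma_i\preceq n\,\mathrm{poly}(d,1/b_0)\,C_{k_i}$. Property 2 controls the mean, and Property 1 ensures that every topic occurs. Since $K\le1/a_{\min}$, the list is a $\Lambda_0$-guide with $\Lambda_0=\mathrm{poly}(d,1/a_{\min},1/\delta)$. ∎

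### J. Proof of Theorem 5

Pinsker's inequality gives $\mathrm{TV}(\nu_k,\nu_k^s)\le s\kappa\sqrt d$. For Part 1, take $s=\epsilon/(2\kappa\sqrt d)$ and apply Lemma 4 with the guide $(0,I)$ and accuracy $\epsilon/2$.

For Part 2, choose $s$ with $s\kappa\sqrt d=p\,\epsilon^2\Upsilon^{-C_3}$. The smoothed topics are then $(p/2,\,4\epsilon^2\Upsilon^{-C_3})$-separable. For any prescribed constant $c>0$, a large enough $C_3$ lets Lemma 4 produce samplers within $c\epsilon^2$ of the $\nu_k$.

By [24], samples from a distribution within total variation $\epsilon'$ of a Gaussian yield a Gaussian within $O(\epsilon'\log^{3/2}(1/\epsilon'))$ of it, with high probability and in polynomial time. Applying this to each sampler proves Part 2.

For Part 3, round the required $s$ down to $2^{-n_2}$. At scale $1$, the pair $(0,I)$ is a $2$-guide. A $\Lambda$-guide at one scale is a $2\Lambda$-guide at half that scale. Halve the scale $n_2$ times, and after each halving apply Lemma 5 with failure probability $\delta/(2n_2)$.

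Every call receives a $2\Lambda_0$-guide and returns a $\Lambda_0$-guide, where $\Lambda_0=\mathrm{poly}(d,1/a_{\min},n_2/\delta)$. Finish as in Parts 1 and 2, using the last guide. The parameter $\kappa$ enters only through $n_2$, which is logarithmic in it. ∎
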